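# The Critical Radius of the Robust Scenario Approach in Gaussian Dynamic Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the robustness radius that the scenario approach needs when independent scenarios come from distributions within 1-Wasserstein distance $\rho$ of a target distribution. The guarantee of Shukla, Zhang and Xie certifies a risk level $\epsilon$ only if the radius exceeds $\rho/\epsilon$. For log-concave distributions, we show that the order $\rho/\epsilon$ is necessary in the worst case. When all distributions, including the target, are Gaussian, we locate the critical radius to within an additive $\rho$. For $\epsilon\le 1/2$, let
$$r_\star=\rho\sqrt{\pi/2}\;\Phi^{-1}(1-\epsilon/2),$$
which is asymptotic to $\rho\sqrt{\pi\ln(1/\epsilon)}$. Below $r_\star$, no sample size guarantees risk $\epsilon$. At $r_\star+\rho$, a finite sample size does so, with prescribed confidence, for all convex programs with $d$ variables and unique solutions. For fixed $\delta\in(0,1]$, fixed confidence and small $\epsilon$, the radius $(1+\delta)r_\star$ needs $O(d/\epsilon^{1+\delta})$ scenarios. These sample sizes do not depend on the dimension of the uncertainty, the covariances, or the norm. We also obtain an a posteriori bound for non-convex programs with Gaussian data.

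## I. Introduction

Chance-constrained optimization (CCO) seeks a cheap decision that violates an uncertain constraint with probability at most $\epsilon$. The scenario approach computes such a decision by enforcing the constraint on observed data. For identically distributed data, its risk is well understood in convex problems [2], [3] and can be certified a posteriori in non-convex ones [4].

When the distribution changes, a common remedy is to enforce the constraint on a ball of radius $r$ around each observation. This was used for ambiguous chance constraints in [5], and for sample average approximation under Wasserstein drift in [6]. Shukla, Zhang and Xie [1] carried it over to the scenario approach. In [1] and [6], a drift of size $\rho$ adds $\rho/r$ to the risk, by Markov's inequality. More data do not reduce this term, so risk $10^{-6}$ calls for a radius a million times the drift.

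Calafiore [7] has recently given the tight form of this argument for a fixed sampling law. His bound retains a Markov term, because the target may be any law in a Wasserstein ball. Gaussian and other parametric structure has been used under different hypotheses: a known distribution [8], a static parametric model [9], or a bounded density ratio [10]. Gaussians that are close in Wasserstein distance can be mutually singular, and these results do not cover them. Since both experiments in [1] are Gaussian, we ask how far the term $\rho/r$ can be improved in that case.

### A. Summary of Contributions

Assume that the scenarios are independent and that the drift is at most $\rho$.

*Lower bounds.* In the point covering problem of [1], there are log-concave distributions for which the risk is at least $2\rho/(9r)$ at every sample size, for any given $r\ge2\rho$. There are Gaussian distributions for which every radius below $r_\star$ gives risk above $\epsilon$ (Theorem 4).

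*Matching guarantees.* Suppose that all distributions are Gaussian and that the program is convex with unique solutions. Then the radius $r_\star+\rho$ suffices for every $\epsilon\le1/2$, although our sample size at this radius is very large. As $\epsilon\to0$, the radius $(1+o(1))r_\star$ suffices with nearly the static sample size. A radius of order $\rho\sqrt{\ln(1/\epsilon)\ln\ln(1/\epsilon)}$ suffices with the static order of sample size (Corollary 1).

The guarantees follow from a comparison inequality for two Gaussian measures, valid for all Borel sets and all norms (Theorem 1). For squared Euclidean cost, Gaussians have a jointly Gaussian optimal coupling. Here we know only that some coupling has a small mean displacement, and its long moves could all start in the rare set where the constraint fails. We remove this possibility by averaging independent copies of the coupling. The use of independent copies to improve a Gaussian tail estimate goes back to Fernique [11].

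Section II gives the formulation, Section III the guarantees, and Section IV the lower bounds. We write $\|\cdot\|$ for an arbitrary norm on $\mathbb R^m$, $|\cdot|$ for the Euclidean norm, and $\gamma$ for the standard Gaussian measure. The standard normal distribution function is $\Phi$, with density $\varphi$ and tail $\bar\Phi$. We set
$$z_\epsilon=\Phi^{-1}(1-\epsilon),\qquad \kappa=\sqrt{\pi/2},\qquad \lambda_\star=\kappa z_{\epsilon/2},$$
so that $r_\star=\lambda_\star\rho$. Finally, $A^r=\{a+u:a\in A,\ \|u\|\le r\}$. Gaussian laws may be degenerate.

## II. Chance Constrained Optimization with Robust Scenarios

Let $\chi\subseteq\mathbb R^d$ be the decision set and let $f(x,\xi)\le0$ be the uncertain constraint, with $f$ Borel. We observe independent scenarios $\xi_i\sim\mathbb P_i$ in $\mathbb R^m$, for $i=1,\dots,N$. Given deterministic radii $r_i$, the *robust scenario problem* of [1] is
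$$\mathrm{RSP}:\quad\min_{x\in\chi}\ c^\top x\quad\text{s.t.}\quad f(x,\xi)\le0\ \text{ whenever }\ \|\xi-\xi_i\|\le r_i,\quad i=1,\dots,N .$$
Its solution is $x^*$, and $x_I$ is the solution that uses only the scenarios indexed by $I$. As usual, solution maps are assumed measurable and measures are completed.

**Definition 1 (Violation probability).** Let $A_x=\{\xi:f(x,\xi)>0\}$. The risk of $x$ is $\mathbb V_{N+1}(x)=\mathbb P_{N+1}(A_x)$, where $\mathbb P_{N+1}$ is the target distribution.

A decision $x$ violates the $i$-th robust constraint exactly when $\xi_i\in A_x^{r_i}$. We therefore need to compare $\mathbb P_i(A^r)$ with $\mathbb P_{N+1}(A)$. We use the following classical facts, in which $H(\cdot\,|\,\cdot)$ is relative entropy.

**Proposition 1.**

1. *(Hypercontractivity [12].)* Let $T_\theta\phi(u)=\int\phi(\theta u+\sqrt{1-\theta^2}\,w)\,\gamma(dw)$. If $1<s\le q$ and $\theta^2(q-1)\le s-1$, then $\|T_\theta\phi\|_{L^q(\gamma)}\le\|\phi\|_{L^s(\gamma)}$.
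2. *(Isoperimetry [13].)* If $\gamma(B)\ge\Phi(a)$, the points within Euclidean distance $t$ of $B$ have $\gamma$-measure at least $\Phi(a+t)$.
3. *(Logarithmic Sobolev inequality [14].)* If $\nu$ has a smooth positive density $v$ with respect to $\gamma$, then $H(\nu|\gamma)\le\frac12\int|\nabla\ln v|^2\,d\nu$.
4. *(Gibbs variational inequality.)* For probability measures $\nu,\nu_0$, we have $\int F\,d\nu\le H(\nu|\nu_0)+\ln\int e^F d\nu_0$ whenever the negative part of $F$ is $\nu$-integrable.

## III. Scenario Approach in Gaussian Dynamic Environments

Let $d_W(P,Q)$ be the minimum of $\mathbb E\|X-Y\|$ over all couplings of $X\sim P$ and $Y\sim Q$.

**Definition 2 (Drift models [1]).** *Model A* requires $d_W(\mathbb P_i,\mathbb P_j)\le\rho$ for all $i,j$. *Model B* requires $d_W(\mathbb P_i,\mathbb P_j)\le\rho(i,j)$. We write $\rho_i$ for the resulting bound on $d_W(\mathbb P_i,\mathbb P_{N+1})$ and assume $\rho_i>0$. The environment is *Gaussian* if $\mathbb P_1,\dots,\mathbb P_{N+1}$ are Gaussian, with arbitrary unknown means and covariances.

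**Definition 3 (Detection probability).** Let
$$p(\epsilon,\lambda)=\inf Q(A^{\lambda\rho}).$$
The infimum is over all dimensions, all norms, all $\rho>0$, all Gaussian $P,Q$ with $d_W(P,Q)\le\rho$, and all Borel sets $A$ with $P(A)\ge\epsilon$.

The function $p$ is nondecreasing in both arguments. The coupling lemma of [1], [6] gives $p(\epsilon,\lambda)\ge\epsilon-1/\lambda$, which is positive only for $\lambda>1/\epsilon$.

### A. Coupling Inequalities

Fix $P,Q,\rho$ as in Definition 3. Write an optimal coupling as
$$X=\mu+SG,\qquad Y=\mu'+S'G',$$
where $S,S'$ are $m\times m$ matrices and $G,G'$ each have law $\gamma$. If a matrix is singular, draw $G$ or $G'$ from its conditional law given $X$ or $Y$. Let $\Pi$ be the law of $(G,G')$, which need not be Gaussian.

Jensen's inequality gives $\|\mu-\mu'\|\le\rho$. Hence the seminorm
$$D(u,v)=\frac{\|Su-S'v\|}{2\rho}$$
satisfies $\mathbb E_\Pi D\le1$. Put $\omega(q)=24\sqrt{q\ln(16q)}$.

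Our first lemma gives a coupling in which nearly every starting point has a good chance of a short move.

**Lemma 1.** For every $q\ge2$ there are a coupling $\Pi_q$ of $\gamma$ with itself and a Borel set $\Gamma_q$ with $\gamma(\Gamma_q^c)\le e^{-q}$ such that
$$\Pi_q\big(D(G,G')\le\omega(q)\ \big|\ G=u\big)\ge\tfrac12\qquad\text{for all }u\in\Gamma_q .$$
In particular, every Borel set $B$ satisfies
$$\Pi_q\big(G\in B,\ D(G,G')\le\omega(q)\big)\ge\tfrac12\big(\gamma(B)-e^{-q}\big).\tag{1}$$

*Proof.* Let $n=\lceil2q\ln(16q)\rceil$ and $M=16n$. The function $t-q\ln(16t)$ increases for $t\ge q$. It is nonnegative at $t=2q\ln(16q)$, because $2\ln y\le y$. Thus $n\ge q\ln M$. Also $n\le\frac94q\ln(16q)$, because $q\ln(16q)\ge4$.

Draw $n$ independent pairs $(G_j,G_j')\sim\Pi$, and let $\Pi_q$ be the law of
$$(G,G')=n^{-1/2}\sum_{j=1}^n(G_j,G_j').$$
Both marginals are $\gamma$. Put $D_j=D(G_j,G_j')$ and $\phi(u)=\mathbb E[\min(D_1,M)\mid G_1=u]$. Given $G=u$, each $G_j$ is Gaussian with mean $u/\sqrt n$ and covariance $(1-1/n)I$. Therefore, for almost every $u$,
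$$\mathbb E\Big[\sum_j\min(D_j,M)\ \Big|\ G=u\Big]=n\,T_{1/\sqrt n}\,\phi(u).\tag{2}$$

We have $0\le\phi\le M$ and $\int\phi\,d\gamma\le1$. Hypercontractivity with $s=1+q/n$ gives
$$\|T_{1/\sqrt n}\,\phi\|_{L^q}\le\|\phi\|_{L^s}\le M^{q/n}\le e.$$
Let $\Gamma_q$ be the set where (2) holds and $T_{1/\sqrt n}\,\phi\le e^2$. By Markov's inequality, $\gamma(\Gamma_q^c)\le e^{-q}$.

For $u\in\Gamma_q$, the sum in (2) is at least $M$ with conditional probability at most $e^2/16<1/2$. When the sum is less than $M$, no term has been truncated. In that case
$$D(G,G')\le n^{-1/2}\sum_jD_j<16\sqrt n\le\omega(q).\qquad\blacksquare$$

The second lemma matches translations of the two measures. It is the source of the constant $\kappa$.

**Lemma 2.** There is a Borel map $h\mapsto h'$ on $\mathbb R^m$ with $|h'|\le|h|$ and $\|Sh-S'h'\|\le\kappa\rho|h|$.

*Proof.* Let $y$ have dual norm one. The laws of $y^\top X$ and $y^\top Y$ are within Wasserstein distance $\rho$. On the line the monotone coupling is optimal, so for a standard normal $\zeta$,
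$$\rho\ge\mathbb E\big|y^\top(\mu-\mu')+(|S^\top y|-|S'^\top y|)\zeta\big|\ge\big||S^\top y|-|S'^\top y|\big|/\kappa .$$
The last step uses the symmetry of $\zeta$ and $\mathbb E|\zeta|=1/\kappa$. Comparing support functions gives
$$\{Sh:|h|\le1\}\subseteq\{S'h':|h'|\le1\}+\{u:\|u\|\le\kappa\rho\}.$$
Now take $h'$ to be the point of least Euclidean norm with $\|Sh-S'h'\|\le\kappa\rho|h|$. $\blacksquare$

**Theorem 1.**

(a) If $0<\epsilon\le1/2$ and $\lambda<\lambda_\star$, then $p(\epsilon,\lambda)=0$.

(b) For all $\epsilon\in[0,1]$ and $q\ge2$,
$$p\big(\epsilon,\,49\sqrt{q\ln(16q)}\big)\ge\tfrac12(\epsilon-e^{-q}).$$

(c) If $0<\epsilon\le1/2$, then $p(\epsilon,\lambda_\star+1)>0$.

(d) For every $\delta\in(0,1]$ there is $\epsilon_\delta>0$ such that
$$p\big(\epsilon,(1+\delta)\lambda_\star\big)\ge\epsilon^{1+\delta}\qquad\text{for }0<\epsilon\le\epsilon_\delta .$$

*Proof.* (a) On the line, take $P=\mathcal N(0,\kappa^2\rho^2)$, let $Q$ be the point mass at zero, and let $A=\{|\xi|\ge\lambda_\star\rho\}$. Then $d_W(P,Q)=\rho$, $P(A)=\epsilon$, and $0\notin A^{\lambda\rho}$.

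For the other parts, fix $A$ with $P(A)\ge\epsilon$ and put $B=\{u:\mu+Su\in A\}$. Then $\gamma(B)\ge\epsilon$.

(b) On the event in (1), the point $\mu+SG$ lies in $A$. Its distance from $\mu'+S'G'$, which has law $Q$, is at most $\rho+2\rho\,\omega(q)\le49\rho\sqrt{q\ln(16q)}$.

(c) We first choose constants that depend only on $\epsilon$. Let
$$\Psi(z)=\int_{-\infty}^z\Phi(t)\,dt=z+\int_z^\infty\bar\Phi(t)\,dt .$$
For $z,t\ge0$ we have $\bar\Phi(z+t)\le e^{-t^2/2}\bar\Phi(z)$, so $\Psi(z_\epsilon)\le z_\epsilon+\kappa\epsilon$. Moreover,
$$\frac\epsilon2=\int_{z_\epsilon}^{z_{\epsilon/2}}\varphi(t)\,dt<\frac{z_{\epsilon/2}-z_\epsilon}{\sqrt{2\pi}} .$$
Together these give $\Psi(z_\epsilon)<z_{\epsilon/2}$. By continuity, we can choose $0<\eta<\min(\epsilon,1/4)$ and $\lambda_1$ with
$$\lambda_0:=1+\kappa\Psi(z_{\epsilon-\eta})<\lambda_1<\lambda_\star+1 .$$
Put $q=\ln(2/\eta)$. Choose $\theta\in(0,1)$ so small that, with $\alpha=\sqrt{1-\theta^2}$,
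$$(1-\alpha)+\lambda_1+2\theta\,\omega(q)\le\lambda_\star+1.\tag{3}$$

Next, smooth the set $B$ by defining
$$B_1=\big\{u:\gamma\{w:\alpha u+\theta w\in B\}\ge\eta\big\}.$$
The inner probability is continuous in $u$ and has $\gamma$-mean at least $\epsilon$. So $B_1$ is closed and $\gamma(B_1)\ge\epsilon-\eta$. Let $\Delta(u)$ be the Euclidean distance from $u$ to $B_1$. Isoperimetry gives
$$\int\Delta\,d\gamma\le\int_0^\infty\Phi(z_{\epsilon-\eta}-t)\,dt=\Psi(z_{\epsilon-\eta}).$$
By Markov's inequality, the pairs $(u,v)$ satisfying
$$\|\mu+Su-\mu'-S'v\|+\kappa\rho\,\Delta(u)\le\lambda_1\rho\tag{4}$$
have $\Pi$-probability at least $1-\lambda_0/\lambda_1$.

Fix such a pair. Choose $h$ with $u+h\in B_1$ and $|h|=\Delta(u)\le\lambda_1$, and take $h'$ from Lemma 2. Draw $(W,W')\sim\Pi_q$. By (1), with probability at least $\eta/4$,
$$\mu+S\big(\alpha(u+h)+\theta W\big)\in A\qquad\text{and}\qquad D(W,W')\le\omega(q).$$
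The difference between this point of $A$ and $\mu'+S'(\alpha(v+h')+\theta W')$ is
$$(1-\alpha)(\mu-\mu')+\alpha(\mu+Su-\mu'-S'v)+\alpha(Sh-S'h')+\theta(SW-S'W').$$
By Lemma 2, (3) and (4), its norm is at most $r:=(\lambda_\star+1)\rho$.

Let $C_v=\{w:\mu'+S'(\alpha v+\theta w)\in A^r\}$ and $b=\alpha h'/\theta$. We have shown that $W'+b\in C_v$ with probability at least $\eta/4$. By the Cauchy–Schwarz inequality,
$$\frac\eta4\le\int_{C_v}e^{b^\top w-|b|^2/2}\,\gamma(dw)\le\gamma(C_v)^{1/2}e^{|b|^2/2}.$$
Since $|b|\le\lambda_1/\theta$, averaging over $(u,v)\sim\Pi$ gives
$$Q(A^r)=\int\gamma(C_v)\,\gamma(dv)\ge\Big(1-\frac{\lambda_0}{\lambda_1}\Big)\frac{\eta^2}{16}\,e^{-\lambda_1^2/\theta^2}.$$
The right side is positive and depends only on $\epsilon$.

(d) This part is proved in the Appendices. $\blacksquare$

### B. Convex Scenario Problems

**Assumption 1.** The set $\chi$ is closed and convex, and $f(\cdot,\xi)$ is a finite convex function on $\mathbb R^d$ for every $\xi$. RSP has a unique solution for every nonempty list of scenarios.

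**Theorem 2.** Under Assumption 1, in a Gaussian environment following Model A or B,
$$\Pr\{\mathbb V_{N+1}(x^*)>\epsilon\}\le2^d\prod_{i=1}^N\Big(1-\tfrac12\,p(\epsilon,r_i/\rho_i)\Big).$$

*Proof.* We use a random-subset form of the stable compression argument of [15]. A convex program in $d$ variables has at most $d$ support constraints [2, Theorem 3]. Applying this to a minimal nonempty index set that yields $x^*$, we obtain $I_0$ with $|I_0|\le d$ and $x_{I_0}=x^*$. By uniqueness, $x_I=x^*$ for every $I\supseteq I_0$.

Let $I$ be a uniformly random subset of $\{1,\dots,N\}$, independent of the data. Let $E$ be the event that $I$ is nonempty, $\mathbb V_{N+1}(x_I)>\epsilon$, and $x_I$ satisfies all the other robust constraints. Given the data, $I$ contains $I_0$ with probability at least $2^{-d}$. Thus
$$\Pr(E)\ge2^{-d}\Pr\{\mathbb V_{N+1}(x^*)>\epsilon\}.$$

Now condition on $I$ and its scenarios. If $\mathbb V_{N+1}(x_I)>\epsilon$, each constraint $i\notin I$ is violated independently with probability at least $p_i=p(\epsilon,r_i/\rho_i)$. Hence
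$$\Pr(E)\le\mathbb E\prod_{i\notin I}(1-p_i)=\prod_{i=1}^N(1-p_i/2).\qquad\blacksquare$$

Combining Theorems 1 and 2 gives the sample complexity.

**Corollary 1.** In the setting of Theorem 2, let $r_i=\lambda\rho_i$, $\beta\in(0,1)$ and $n_0=d+\ln(1/\beta)$. Then $\mathbb V_{N+1}(x^*)\le\epsilon$ with probability at least $1-\beta$ in each of the following cases.

| Range of $\epsilon$ | Radius factor $\lambda$ | Sufficient $N$ |
|---|---|---|
| $\epsilon\le1/2$ | $\lambda_\star+1$ | $2n_0/p(\epsilon,\lambda_\star+1)<\infty$ |
| $\epsilon\le\epsilon_\delta$ | $(1+\delta)\lambda_\star$ | $2n_0/\epsilon^{1+\delta}$ |
| $\epsilon\le1/4$ | $49\sqrt{q\ln(16q)}$, with $q=\ln(2/\epsilon)$ | $8n_0/\epsilon$ |

**Remark 1.** The order $d/\epsilon$ is necessary even for static Gaussian data. Minimize $\sum_jx_j$ subject to $x\ge\xi$, where $\xi\sim\mathcal N(0,\sigma^2I_d)$. For fixed radii and $\sigma\to\infty$, the variable $-N\ln(1-\mathbb V_{N+1}(x^*))$ converges in law to a sum of $d$ independent unit exponentials.

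### C. Non-convex Scenario Problems

We now drop Assumption 1. Let $x^*$ and $x_I$ be the outputs of any deterministic solver that returns a point satisfying the robust constraints it receives. As in [1], [4], an index set $I$ is *invariant* if $x_I=x^*$. For $0\le k<N$, the static certificate of [4] is
$$\bar\epsilon(k)=1-\Bigg(\frac{\beta}{N\binom Nk}\Bigg)^{1/(N-k)} .$$

**Theorem 3.** Consider a Gaussian environment following Model A or B, with $r_i\ge\lambda\rho_i$. With probability at least $1-\beta$, every invariant set of size $k<N$ satisfies
$$p\big(\mathbb V_{N+1}(x^*),\lambda\big)\le\bar\epsilon(k).$$

*Proof.* We follow the union bound of [1], [4]. Fix $I$ of size $k$ and condition on its scenarios. Suppose that $p(\mathbb V_{N+1}(x_I),\lambda)>\bar\epsilon(k)$. For $I$ to be invariant, $x_I$ must satisfy the other $N-k$ constraints. This has probability at most
$$(1-\bar\epsilon(k))^{N-k}=\frac{\beta}{N\binom Nk}.$$
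Sum over $I$ and $k$. $\blacksquare$

Theorem 1(b) makes this certificate explicit.

**Corollary 2.** If in addition $\lambda\ge49\sqrt{q\ln(16q)}$ with $q\ge2$, then on the same event
$$\mathbb V_{N+1}(x^*)\le2\bar\epsilon(k)+e^{-q}.$$

The corresponding certificate in [1] is $\bar\epsilon(k)+1/\lambda$. For Gaussian data, doubling the statistical term thus reduces the drift term to $\exp(-\Omega(\lambda^2/\ln\lambda))$.

## IV. Examples and Numerical Comparison

### A. Lower Bounds in the Probabilistic Point Covering Problem

The point covering problem of [1] asks for the shortest interval $[x-y,x+y]$ that contains a scalar $\xi$ with probability $1-\epsilon$. It satisfies Assumption 1 with $d=2$. If all radii are at most $r$, RSP returns an interval contained in
$$\big[\min_i\xi_i-r,\ \max_i\xi_i+r\big].\tag{5}$$

**Theorem 4.** Fix $\rho>0$. For each statement below there is an environment following Model A, with $\mathbb P_1=\dots=\mathbb P_N$, in which the statement holds almost surely for the point covering problem. This is true for every $N$ and all radii $r_i\le r$.

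(a) All laws are Gaussian, and $\mathbb V_{N+1}(x^*)\ge2\bar\Phi(r/(\kappa\rho))$. In particular, the risk exceeds $\epsilon$ if $r<r_\star$.

(b) Given $r\ge2\rho$, all laws are symmetric, bounded and log-concave, and $\mathbb V_{N+1}(x^*)\ge2\rho/(9r)$.

(c) Given a small $\epsilon$, the target is Gaussian and the sampling law is that Gaussian conditioned on a half-line of probability $1-O(\epsilon)$. The risk exceeds $\epsilon$ whenever $r<r_\epsilon$, where
$$r_\epsilon\sim\frac{\rho}{2e\,\epsilon\ln(1/\epsilon)}\qquad(\epsilon\to0).$$

*Proof.* (a) Let the scenarios equal zero and let the target be $\mathcal N(0,\kappa^2\rho^2)$. The Wasserstein distance is $\rho$, and (5) is $[-r,r]$.

(b) Put $s=3r$ and $w=3r^2/(2\rho)$, so that $s\le w$. Let the sampling law $Q$ be uniform on $[-w,w]$. Let the target $P$ be the convolution of $Q$ with the uniform law on $[-s,s]$. Both are symmetric and log-concave. Direct integration gives, for $t\ge0$,
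$$P(\xi>t)-Q(\xi>t)=\frac{(s-|t-w|)_+^2}{8sw}.$$
The distance $d_W$ on the line is the integral of the absolute difference of the distribution functions. Hence $d_W(P,Q)=s^2/(6w)=\rho$. By (5), the risk is at least
$$P(|\xi|>w+r)=\frac{(s-r)^2}{4sw}=\frac{2\rho}{9r}.$$

(c) Let $t>1$ solve $t+1/t=z_\epsilon$, and put $\sigma=\rho\,\Phi(t)/\varphi(t)$. Take the target $\mathcal N(0,\sigma^2)$, and condition it on $\xi\le\sigma t$ to obtain the sampling law. The two laws are stochastically ordered, so their distance is the difference of their means, namely $\sigma\varphi(t)/\Phi(t)=\rho$.

If $r<r_\epsilon:=\sigma/t$, then (5) gives risk at least $\bar\Phi(t+r/\sigma)>\epsilon$. Finally, $\epsilon=\bar\Phi(t+1/t)\sim\varphi(t)/(et)$ and $t^2\sim2\ln(1/\epsilon)$. These give the stated form of $r_\epsilon$, and show that the removed mass is $\bar\Phi(t)\sim e\epsilon$. $\blacksquare$

Part (b) shows that log-concavity cannot improve the drift term of [1] by more than a factor $9/2$. Part (c) shows that nearly all of the Gaussian improvement can be lost by deleting a small tail from the sampling law.

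**Remark 2.** Part (a) does not depend on degeneracy. Take the sampling law $\mathcal N(0,s^2)$ and the target $\mathcal N(0,(s+\kappa\rho)^2)$. For fixed $N$ and $r<r_\star$, the probability that the risk exceeds $\epsilon$ tends to one as $s\to0$.

The margin is also necessary for methods other than RSP. Every interval of target probability at least $1-\epsilon$ in part (a) has half-length at least $r_\star$. A method valid with confidence $1-\beta$ for all Gaussian environments must therefore return such an interval, with probability at least $1-\beta$, on all-zero data. It does so even when the true target is the point mass at zero.

### B. Comparison of the Radii

The table gives rounded values of $r/\rho$, computed from the formulas above.

| $\epsilon$ | $10^{-1}$ | $10^{-2}$ | $10^{-3}$ | $10^{-6}$ |
|---|---|---|---|---|
| Threshold of the bound in [1] | 10 | 100 | 1000 | $10^6$ |
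| Gaussian, necessary | 2.06 | 3.23 | 4.12 | 6.13 |
| Gaussian, sufficient with finite $N$ | 3.06 | 4.23 | 5.12 | 7.13 |
| Gaussian, sufficient with $N\ge8n_0/\epsilon$ | 167 | 238 | 296 | 436 |

The middle rows locate the critical radius, but our proof gives no practical sample size there. The last row has a practical sample size and an unoptimized constant. It improves on [1] only at small risk levels.

## V. Conclusion

For independent scenarios under Model A, the order $\rho/\epsilon$ of the radius in [1] is necessary even for log-concave distributions. For Gaussian environments and convex programs with unique solutions, the critical radius lies between $r_\star$ and $r_\star+\rho$ for every $\epsilon\le1/2$, uniformly over dimensions and norms. Two questions remain open here: the exact threshold within this interval, and whether $O(d/\epsilon)$ scenarios suffice at radius $(1+\delta)r_\star$.

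## Appendices

We keep the notation of Section III-A. To prove Theorem 1(d), we split a Gaussian vector conditioned on $B$ into many increments. Lemma 2 transfers their conditional means, and Lemma 1 transfers the remainders. The splitting is a discrete form of Föllmer's drift, as used in [16], [17].

### A. A Kernel Combining the Averaged Couplings

**Lemma 3.** There are a Borel function $\tau\ge2$ and a Markov kernel $\Theta$ on $\mathbb R^m$ with the following properties.

(i) For $\gamma$-almost every $u$, the measure $\Theta(u,\cdot)$ is carried by $\{v:D(u,v)\le\omega(\tau(u))\}$.

(ii) For every measurable $\psi\ge0$,
$$\iint\frac{\psi(v)}{2\tau(u)}\,\Theta(u,dv)\,\gamma(du)\le\int\psi\,d\gamma .$$

(iii) Suppose that the law of $W$ has relative entropy $K<\infty$ with respect to $\gamma$, and draw $W'\sim\Theta(W,\cdot)$. For every Euclidean unit vector $y$,
$$\mathbb E\,\tau(W)\le4(K+1),\qquad\mathbb E(y^\top W)^2\le4(K+1),\qquad\mathbb E(y^\top W')^2\le20(K+1).$$

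*Proof.* Let $\tau(u)$ be the least $q\in\{2,4,8,\dots\}$ with $u\in\Gamma_q$. It exists outside a null set, on which we define $\tau$ and $\Theta$ arbitrarily. Let $\Theta(u,\cdot)$ be the law of $G'$ under $\Pi_{\tau(u)}$, given $G=u$ and $D(G,G')\le\omega(\tau(u))$. This gives (i).

By Lemma 1, the last conditioning multiplies probabilities by at most two. The set $\{\tau=2^j\}$ therefore contributes at most $2^{-j}\int\psi\,d\gamma$ to the left side of (ii). Summing over $j\ge1$ proves (ii).

For $j\ge2$ we have $\gamma(\tau=2^j)\le e^{-2^{j-1}}$. Thus
$$\int e^{\tau/4}d\gamma\le e^{1/2}+\sum_{j\ge2}e^{-2^{j-2}}<e .$$
Also $\int e^{(y^\top u)^2/4}\gamma(du)=\sqrt2$. The Gibbs inequality gives the first two bounds in (iii).

For the third, apply the Gibbs inequality with reference law $\gamma(du)\Theta(u,dv)$ and
$$F(u,v)=(y^\top v)^2/4-\ln(2\tau(u)).$$
The relative entropy of $(W,W')$ is still $K$, and (ii) bounds the integral of $e^F$ by $\sqrt2$. Since $\ln(2\tau)\le\tau$,
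$$\tfrac14\mathbb E(y^\top W')^2\le K+1+\mathbb E\,\tau(W)\le5(K+1).\qquad\blacksquare$$

### B. Proof of Theorem 1(d)

Put $L=\ln(1/\epsilon)>1$, $\ell=\lceil L^{1/3}\rceil$ and $k=\ell^2$. Since $\gamma$ has no atoms, we may replace $B$ by a Borel subset with $\gamma(B)=\epsilon$. All asymptotic estimates below are for $L\to\infty$ and are uniform in $m$, the norm, $\rho$, $P$, $Q$ and $A$.

*Step 1: Splitting the entropy.* Under a reference law $\Pr_0$, let $U_1,\dots,U_k$ be independent with law $\gamma$, and put $s_i=U_1+\dots+U_i$. Let $\Pr$ be $\Pr_0$ conditioned on $s_k/\sqrt k\in B$. The corresponding expectations are $\mathbb E_0$ and $\mathbb E$. Define
$$v_i(s)=\Pr\nolimits_0\{s+U_{i+1}+\dots+U_k\in\sqrt k\,B\},$$
which is smooth and positive for $i<k$.

Under $\Pr$, the conditional law $\nu_i$ of $U_i$ given $U_1,\dots,U_{i-1}$ has density $v_i(s_{i-1}+u)/v_{i-1}(s_{i-1})$ with respect to $\gamma$. Differentiating the convolution $v_{i-1}=v_i*\gamma$ shows that its mean is
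$$b_i=\nabla\ln v_{i-1}(s_{i-1}).$$

Let $H_i=\mathbb E\,H(\nu_i|\gamma)$ and $H_0=0$. The chain rule for relative entropy gives $\sum_iH_i=L$. Centering $\nu_i$ lowers its relative entropy by exactly $|b_i|^2/2$. This fact gives the upper bound below, and the logarithmic Sobolev inequality applied to $\nu_{i-1}$ gives the lower bound:
$$H_{i-1}\le\tfrac12\mathbb E|b_i|^2\le H_i\qquad(1\le i\le k).\tag{6}$$
In particular, $H_i$ is nondecreasing, so $H_{k-\ell}\le L/\ell\le k$.

Set $h_i=b_i$ for $i\le k-\ell$, and $h_i=0$ for the last $\ell$ indices. Put $W_i=U_i-h_i$. Let $K_i$ be the expected relative entropy, with respect to $\gamma$, of the conditional law of $W_i$ given $U_1,\dots,U_{i-1}$. For $i\le k-\ell$, (6) gives $K_i\le H_i-H_{i-1}$. For the other indices, $K_i=H_i$. Therefore
$$\sum_i\mathbb E|h_i|^2\le2L,\qquad\sum_{i\le k-\ell}K_i\le k,\qquad\sum_iK_i\le L.\tag{7}$$
Applying the Cauchy–Schwarz inequality to the two groups of indices gives
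$$\sum_i\sqrt{K_i+1}\le k+k+\sqrt{\ell L}\le3k.\tag{8}$$

*Step 2: Transferring the increments.* Given all the $U_i$, draw $W_i'\sim\Theta(W_i,\cdot)$ independently, under both $\Pr_0$ and $\Pr$. With $h_i'$ from Lemma 2, set
$$V_i=h_i'+W_i',\qquad X=\mu+\frac1{\sqrt k}\sum_iSU_i,\qquad Y=\mu'+\frac1{\sqrt k}\sum_iS'V_i .$$
Under $\Pr$ we have $X\in A$. Lemmas 2 and 3(i) give
$$\frac{\|X-Y\|}\rho\le1+\frac\kappa{\sqrt k}\sum_i|h_i|+\frac2{\sqrt k}\sum_i\omega(\tau(W_i)).$$

The function $\omega$ is increasing and concave on $[2,\infty)$, being a multiple of the geometric mean of two such functions. By Jensen's inequality and Lemma 3(iii), applied conditionally,
$$\mathbb E\,\omega(\tau(W_i))\le\omega(4K_i+4)\le48\sqrt{(K_i+1)\ln(64L+64)}.$$
Now (7) and (8) yield
$$\frac{\mathbb E\|X-Y\|}\rho\le1+\sqrt{\pi L}+288\,\ell\sqrt{\ln(64L+64)}=(1+o(1))\lambda_\star.\tag{9}$$

*Step 3: Comparing the law of $Y$ with $Q$.* Define
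$$Z_i=\ln(2\tau(W_i))+h_i'^\top W_i'-h_i^\top W_i,\qquad Z=\sum_iZ_i .$$
Under $\Pr_0$, condition on the first $i-1$ steps, which fixes $h_i$ and $h_i'$. Then $W_i$ has density $e^{-h_i^\top w-|h_i|^2/2}$ with respect to $\gamma$. For $\psi\ge0$, Lemma 3(ii) gives
$$\begin{aligned}
\mathbb E_0\big[\psi(V_i)e^{-Z_i}\mid\text{past}\big]
&\le e^{-|h_i|^2/2}\int\psi(h_i'+v)\,e^{-h_i'^\top v}\,\gamma(dv)\\
&=e^{(|h_i'|^2-|h_i|^2)/2}\int\psi\,d\gamma\ \le\ \int\psi\,d\gamma .
\end{aligned}$$
Apply this for $i=k,k-1,\dots,1$. Each application replaces $V_i$ by an independent standard Gaussian vector, and after all of them $Y$ has law $Q$. Hence, for every $r$,
$$Q(A^r)\ge\mathbb E_0\big[\mathbf 1\{Y\in A^r\}\,e^{-Z}\big]\ge\epsilon\,\mathbb E\big[\mathbf 1\{\|X-Y\|\le r\}\,e^{-Z}\big].\tag{10}$$

*Step 4: Bounding $Z$.* Jensen's inequality and Lemma 3(iii) give $\mathbb E\ln(2\tau(W_i))\le\ln(8L+8)$. The other two terms of $Z_i$ vanish for $i>k-\ell$. For $i\le k-\ell$, apply Lemma 3(iii) conditionally in the directions of $h_i$ and $h_i'$. The Cauchy–Schwarz inequality and (7) then give
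$$\mathbb E|Z|\le k\ln(8L+8)+(2+\sqrt{20})\sqrt{2L}\sqrt{2k}=O(L^{5/6}).\tag{11}$$

Take $r=(1+\delta)\lambda_\star\rho$. By (9), (11) and Markov's inequality,
$$\Pr\{\|X-Y\|\le r,\ Z\le\delta L/2\}\ge\frac\delta{1+\delta}-o(1).$$
Once $L$ exceeds a threshold depending only on $\delta$, this probability is at least $\delta/3$, and $\delta/3\ge\epsilon^{\delta/2}$. Then (10) gives
$$Q(A^r)\ge\frac\delta3\,\epsilon^{1+\delta/2}\ge\epsilon^{1+\delta}.\qquad\blacksquare$$
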